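# Non-Blowout and Accelerated Coordinate Descent: A Sharp Trade-off for Fixed-Coefficient Methods on Penalized Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Bach, Golbabaee and Davies (2017) analyse the accelerated coordinate method APCG under a non-blowout assumption: on every sample path, the objective gap stays below $\omega$ times its initial value. We determine the cost of this property for quadratic data terms with a separable convex penalty. For one epoch of APCG tuned to a large condition number $\kappa$, the best constant is $\omega=e^{\Theta(\sqrt\kappa)}$.

We then consider all methods that sample coordinates uniformly and fix their coefficients in advance. Suppose such a method must shrink the expected gap by a factor $\epsilon$ under quadratic growth, and keep the $L^q$ norm of its final gap within a factor $\omega$ of the initial gap. In dimension $d$, the optimal number of partial derivatives is

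$$\Theta\left(\frac{d\kappa\log(1/\epsilon)}{\min\left\{\sqrt\kappa,\ 1+\frac{\log\omega}{\log(1/\epsilon)}+\sqrt{\kappa/q}\right\}}\right).$$

The pathwise case is $q=\infty$, where a constant $\omega$ rules out acceleration. A damped form of APCG attains the bound. For quadratic data terms it also improves the standard dependence on the failure probability. For general smooth convex data terms it converges under restricted strong convexity without the non-blowout assumption, at the cost of a logarithmic factor.

## 1. Introduction

We study the composite problem

$$x^\star\in\arg\min_{x\in\mathbb R^d}\{F(x):=f(x)+\lambda g(x)\},\qquad g(x)=\sum_{i=1}^d g_i([x]_i),\tag{1}$$

with $d\ge2$ and $\lambda\ge0$. Each $g_i$ is proper, closed and convex. The function $f$ is convex and differentiable, and $\nabla_if$ is $L$-Lipschitz along coordinate $i$. We assume that a minimizer exists and that the initial gap $\Delta:=F(x_0)-F^\star$ is finite. We say that $F$ has *quadratic growth with condition number $\kappa$* if

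$$F(x)-F^\star\ge\frac{L}{2\kappa}\,\mathrm{dist}(x,\arg\min F)^2\qquad\forall x.\tag{2}$$

### 1.1 Randomized coordinate descent and its acceleration

Under (2), randomized coordinate descent reaches expected gap $\epsilon\Delta$ with $\mathcal O(d\kappa\log\frac1\epsilon)$ partial derivatives, and it never increases $F$. Accelerated methods, restarted if necessary, need only

$$\mathcal O\left(d\sqrt\kappa\log\tfrac1\epsilon\right).\tag{3}$$

Examples are the methods of Nesterov (2012) and Lee and Sidford (2013), APPROX (Fercoq and Richtárik, 2015), and APCG (Lin et al., 2014). The factor $\sqrt\kappa$ is optimal in natural classes of algorithms (Lee and Sidford, 2013; Arjevani and Shamir, 2016).

Guarantees with failure probability $\rho$ are usually deduced from Markov's inequality or its maximal form; see Omiya et al. (2026, Appendix I) for a recent example. This replaces $\epsilon$ by $\epsilon\rho$ in (3).

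### 1.2 Restricted strong convexity and the non-blowout assumption

In sparse estimation, restricted strong convexity (RSC) provides a growth bound that is useful only near the solution (Agarwal et al., 2012). To keep APCG in that region, Tang et al. (2017, Definition 3.4) assume that within each epoch, on every sample path,

$$F(x_k)-F^\star\le\omega\,(F(x_0)-F^\star)\qquad\forall k.\tag{4}$$

They regard (4) as mild and leave its proof open. The size of $\omega$ matters: with the other parameters fixed, the first stage in their Theorem 3.6 has length proportional to $\omega/\rho$.

Accelerated full-gradient methods satisfy (4) with $\omega=1$ (Fercoq and Qu, 2017). For APPROX, Fercoq and Qu (2018) bypass the question by comparing function values at each restart. Acceleration is also known to amplify oracle errors (Devolder et al., 2014) and perturbations of the data (Attia and Koren, 2021). In (4) the oracle is exact and the problem is fixed. We know of no earlier result that relates $\omega$ to the attainable rate.

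### 1.3 This work

We first show that, for quadratic $f$, an epoch of APCG does satisfy (4), but in the worst case only with $\omega=e^{\Theta(\sqrt\kappa)}$ (Proposition 2.1).

Our main result shows that no retuning repairs this. Consider methods with uniform sampling and predetermined coefficients, on problems with quadratic $f$ and growth (2). Replace (4) by an $L^q$ bound on the final gap, where $1\le q\le\infty$. Up to absolute constants, the largest possible speed-up over plain coordinate descent is

$$m^\star:=\min\left\{\sqrt\kappa,\ 1+\frac{\log\omega}{\log(1/\epsilon)}+\sqrt{\frac\kappa q}\right\}\tag{5}$$

(Theorems 2.3 and 3.5). So a pathwise bound permits a speed-up that is only logarithmic in $\omega$, while a constant bound on the $q$-th moment costs a factor $\sqrt q$ for $q\le\kappa$.

The matching method is a damped APCG. On the same problems it reaches gap $\epsilon\Delta$ with probability $1-\rho$ after

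$$\mathcal O\left(d\sqrt{\kappa\log\tfrac1\epsilon\,\log\tfrac1{\epsilon\rho}}+d\log\tfrac1\rho\right)\tag{6}$$

iterations (Corollary 3.6). The first term is the geometric mean of (3) and the Markov bound. Section 4 applies the method to general convex $f$ under RSC, without assuming (4).

## 2. Blowout analysis of APCG and of fixed-coefficient methods

In this section $L=1$.

### 2.1 APCG for penalized least squares

Put $\beta=\kappa^{-1/2}$ and $a=\beta/d$. Starting from $z_0=x_0$, APCG draws a uniform index $i$ at each iteration and computes

$$y_k=\frac{x_k+az_k}{1+a},\quad \tilde z_k=(1-a)z_k+ay_k,\quad z_{k+1}=\tilde z_k+se_i,\quad x_{k+1}=y_k+\beta se_i,\tag{7}$$

where $s$ minimizes $\nabla_if(y_k)s+\frac\beta2s^2+\lambda g_i([\tilde z_k]_i+s)$. This is Algorithm 4 of Tang et al. (2017), with coordinates scaled to have unit Lipschitz constants. Their epoch length is $K=\lceil\log16/\log\frac1{1-a}\rceil$.

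**Proposition 2.1** *Let $\kappa\ge400$ and run (7) for $K$ iterations.*

*(i) If $f$ is quadratic, then (4) holds with $\omega=e^{12\sqrt\kappa}$.*

*(ii) For every $\lambda>0$ there is a Lasso problem with unit-norm columns on which (4) requires $\omega\ge4^{\lfloor\sqrt\kappa/2\rfloor}$, from starting points arbitrarily close to the solution.*

Appendix 5.1 contains the proof. The bad path selects one coordinate exactly once in every $5d$ iterations.

### 2.2 Methods with fixed coefficients

**Definition 2.2** *A method with $N$ iterations has fixed coefficients if it draws independent uniform indices $i_0,\dots,i_{N-1}$ and, whenever $\lambda=0$, its query points $y_0,\dots,y_{N-1}$ and output $\hat x=y_N$ satisfy*

$$y_k=x_0-\sum_{j<k}h_{kj}\,\nabla_{i_j}f(y_j)\,e_{i_j}.\tag{8}$$

*The real numbers $h_{kj}$ may depend on $d$, $\kappa$ and the desired guarantees. They do not depend on $f$, $x_0$ or the indices.*

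This allows any step sizes, momentum with unlimited memory, averaging, and restarts on a preset schedule. It includes APCG, APPROX, and Two-Stage APCG with preset stage lengths.

Let $\mathcal Q$ be the class of problems (1) with quadratic $f$, $L=1$ and growth (2). For $\epsilon\in(0,\frac12]$, $\omega\ge1$ and $q\in[1,\infty]$, we ask that

$$\mathbb E[F(\hat x)-F^\star]\le\epsilon\Delta\qquad\text{and}\qquad\|F(\hat x)-F^\star\|_{L^q}\le\omega\Delta\tag{9}$$

for every problem in $\mathcal Q$ and every $x_0$. The second condition concerns only the output, so even for $q=\infty$ it asks less than (4).

**Theorem 2.3** *Let $\kappa\ge5$, and suppose that a fixed-coefficient method with $N$ iterations satisfies (9). Put $\ell=\log\frac1\epsilon$ and $m=d\kappa\ell/N$. Then*

$$m\le12\sqrt\kappa\qquad\text{and}\qquad m\le35\left(1+\frac{\log\omega}{\ell}\right)+12\sqrt{\frac\kappa q}.\tag{10}$$

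**Remarks:**

- The hard instances have Hessians with unit diagonal, so knowing the exact coordinate Lipschitz constants does not help. If $d\ge4$, knowing the exact smallest eigenvalue does not help either. One can place a block with eigenvalue $1/\kappa$ on coordinates 3 and 4, where the iterates stay at zero.
- The instances can be turned into Lasso problems with the 2-sparse solution $x^\star=e_1+e_2$, by taking $f(x)=\frac12(x-x^\star)^\top H(x-x^\star)-\lambda\langle x^\star,x\rangle$. For small initial errors in these two coordinates, APCG and APPROX produce the same errors as with $\lambda=0$.
- The theorem does not cover methods that test their progress, choose coordinates by another rule, or use $i_j$ other than through the vector in (8). The safeguard of Fercoq and Qu (2018) is one such method.
- Viewing the mean output as a polynomial is standard (Arjevani and Shamir, 2016). We borrow the complex interpolation step from work on population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). The gain of $\log\omega$ parallels the logarithmic gain in support-size estimation (Wu and Yang, 2019).

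**Proof** Write $p=1/d$, $n=N/d$ and $\mu=1/\kappa$. For $t\in\mathbb C^N$ define

$$P_k(t)=1-\sum_{j<k}h_{kj}t_jP_j(t),\qquad P=P_N,\qquad\phi(\xi)=P(p\xi,\dots,p\xi).$$

By induction, $P_k$ depends only on $t_0,\dots,t_{k-1}$ and is affine in each of them. Also $\phi(0)=1$.

*Step 1: accuracy makes $\phi$ small on $[\mu,1]$.* For $\xi\in[\mu,1]$, let $H$ be the identity matrix with its entries $(1,2)$ and $(2,1)$ replaced by $1-\xi$. Its eigenvalues lie in $\{\xi,1,2-\xi\}$, so $F(x)=\frac12x^\top Hx$ belongs to $\mathcal Q$. Start from $x_0=e_1-e_2$, which has eigenvalue $\xi$.

Since $i_j$ is independent of $y_j$, we have $\mathbb E[\nabla_{i_j}f(y_j)e_{i_j}]=pH\,\mathbb Ey_j$. Thus (8) gives $\mathbb E\hat x=\phi(\xi)x_0$. By Jensen's inequality,

$$|\phi(\xi)|^2\le\epsilon\qquad\forall\xi\in[\mu,1].\tag{11}$$

*Step 2: non-blowout bounds $\phi$ in the complex plane.* Take $F(x)=\frac12\|x\|_2^2$ and $x_0=e_1$, and let $\sigma_j=\mathbf 1\{i_j=1\}$. Then $\hat x=P(\sigma)e_1$, so (9) gives $\|P(\sigma)\|_{L^{2q}}^2\le\omega$. For $\xi\in\mathbb C$ define the independent variables

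$$\chi_j=1+(\xi-1)\frac{\sigma_j-p}{1-p}.$$

They satisfy $\mathbb E\chi_j=1$ and $\mathbb E[\sigma_j\chi_j]=p\xi$. As $P$ is affine in each variable,

$$\phi(\xi)=\mathbb E\Big[P(\sigma)\prod_j\chi_j\Big].$$

Let $q'$ be the exponent conjugate to $2q$. Interpolation gives $\|\chi_j\|_{q'}\le\|\chi_j\|_1^{1-1/q}\|\chi_j\|_2^{1/q}$, and $\|\chi_j\|_1\ge1$. Hölder's inequality therefore yields

$$|\phi(\xi)|^2\le\omega\,\|\chi_0\|_1^{2N}\,\|\chi_0\|_2^{2N/q}.\tag{12}$$

Using $p\le\frac12$, we compute

$$\|\chi_0\|_1=|p\xi|+|1-p\xi|\le1+p\,(|\xi|+|1-\xi|-1),\qquad\|\chi_0\|_2^2\le1+2p|1-\xi|^2.$$

Now set $\xi=\mu+(1-\mu)\sin^2\zeta$ with $\operatorname{Im}\zeta=b\in(0,\frac12]$. Then $1-\xi=(1-\mu)\cos^2\zeta$. Since $|\sin\zeta|^2+|\cos\zeta|^2=\cosh2b$ and $|\cos\zeta|\le\cosh b$,

$$|\xi|+|1-\xi|-1\le2\sinh^2b,\qquad|1-\xi|\le\cosh^2b.$$

For $b\le\frac12$ we have $4\sinh^2b\le5b^2$ and $2\cosh^4b\le4$. Hence $\Psi(\zeta):=\phi(\mu+(1-\mu)\sin^2\zeta)$ satisfies

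$$\log|\Psi(\zeta)|^2\le\log\omega+5nb^2+4n/q\qquad\text{when }\operatorname{Im}\zeta=b.\tag{13}$$

*Step 3: interpolation.* The function $\Psi$ is entire and $\pi$-periodic, so it is bounded on horizontal strips. Hadamard's three-lines theorem then states that $b\mapsto\log\sup_{\operatorname{Im}\zeta=b}|\Psi(\zeta)|^2$ is convex. By (11), this function is at most $-\ell$ at $b=0$.

Define $b_0>0$ by $\sinh^2b_0=1/(\kappa-1)$, so that $b_0^2\le\frac5{4\kappa}\le\frac14$. We have $\Psi(\mathrm ib_0)=\phi(0)=1$. Convexity and (13) give, for $b_0\le b\le\frac12$,

$$\frac{\ell b}{b_0}\le\ell+\log\omega+5nb^2+\frac{4n}q.\tag{14}$$

So far we have not used $\omega\ge1$. The first condition in (9) therefore lets us apply (14) with $(q,\omega)$ replaced by $(1,\epsilon)$. Taking $b=\frac12$ gives $\ell\le\frac{21}2nb_0$, and hence $m=\kappa\ell/n\le12\sqrt\kappa$.

Return to the given $q$ and $\omega\ge1$. Then (14) also holds trivially for $0<b<b_0$. We may thus take $b=\ell/(21nb_0)\le\frac12$, which gives

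$$\ell+\log\omega+\frac{4n}q\ge\frac{16}{441}\cdot\frac{\ell^2}{nb_0^2}\ge\frac{\kappa\ell^2}{35n}.$$

Equivalently, $m^2\le35(1+\log\omega/\ell)\,m+140\kappa/q$. This implies the second bound in (10). ∎

In particular, acceleration forces a moment of fixed order to be exponentially large.

**Corollary 2.4** *Let $C\ge1$ and $\sqrt\kappa>70C$. Suppose that a fixed-coefficient method meets the first condition in (9) with $N\le Cd\sqrt\kappa\log\frac1\epsilon$. Then, for $F=\frac12\|\cdot\|_2^2$, $x_0=e_1$ and $q=576C^2$,*

$$\|F(\hat x)-F^\star\|_{L^q}\ge(1/\epsilon)^{\frac{\sqrt\kappa}{70C}-1}\,\Delta.$$

**Proof** The preceding proof uses the $L^q$ bound only on this instance. Apply (10) with $\omega=\max\{1,\|F(\hat x)-F^\star\|_{L^q}/\Delta\}$. Since $m\ge\sqrt\kappa/C$ and $12\sqrt{\kappa/q}=\sqrt\kappa/(2C)$, we get $1+\log\omega/\ell\ge\sqrt\kappa/(70C)>1$. ∎

## 3. Damped APCG and its convergence analysis

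We now match the lower bound. Algorithm 1 is a constant-coefficient form of APPROX and APCG with a damping parameter $\theta$. The choice $\theta=1$ gives the usual accelerated scaling, and $\theta=\kappa$ gives plain coordinate descent. Jain et al. (2018) use a related damping for stochastic least squares.

---

**Algorithm 1** Damped APCG$(x_0,\kappa,\theta)$

**Inputs:** $x_0$ and parameters $1\le\theta\le\kappa$.

**Initialize:** $w_0=z_0=x_0$, $\ \beta=\sqrt{\theta/\kappa}$, $\ a=1/(d\sqrt{\theta\kappa})$, $\ K=\lceil8/a\rceil$.

**for** $k=0,\dots,K-1$ **do**

1. Set $w_{k+1}=(1-a)w_k+az_k$ and $y_k=(1-\beta)w_{k+1}+\beta z_k$.
2. Draw $i$ uniformly and compute
$$s_i=\arg\min_s\left\{\nabla_if(y_k)s+\tfrac{\beta L}2s^2+\lambda g_i([z_k]_i+s)\right\}.$$
3. Set $z_{k+1}=z_k+s_ie_i$ and $x_{k+1}=y_k+\beta s_ie_i$.

**end for**

**Output:** $\hat x=\frac1K\sum_{k<K}x_k$.

---

The method has fixed coefficients and uses $K\le9d\sqrt{\theta\kappa}$ partial derivatives. By induction,

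$$x_k=(1-\beta)w_k+\beta z_k,\qquad y_k=(1-a)x_k+az_k.$$

Fix any minimizer $x^\star$, and write $\psi=\lambda g$ and $\psi_i=\lambda g_i$. Define

$$\begin{aligned}\Phi_k&=f(x_k)+(1-\beta)\psi(w_k)+\beta\psi(z_k)-F^\star,\\ \Phi_k'&=f(y_k)+(1-\beta)\psi(w_{k+1})+\beta\psi(z_k)-F^\star,\\ S_k&=\Phi_k+\frac L{2\kappa}\|z_k-x^\star\|_2^2+a\sum_{j<k}\Phi_j.\end{aligned}$$

By convexity and $aK\ge8$,

$$0\le F(x_k)-F^\star\le\Phi_k\le S_k,\qquad F(\hat x)-F^\star\le\frac{S_K}8,\qquad S_0=\Delta+\frac L{2\kappa}\|x_0-x^\star\|_2^2.\tag{15}$$

Dividing $F$ by $L$, we take $L=1$ for the rest of this section. At iteration $k$, let $\mathbb E_i$ denote the average over the new index. For each possible index $i$, put

$$u_i=-\beta\left[\nabla_if(y_k)s_i+\tfrac\beta2s_i^2+\psi_i([z_k]_i+s_i)-\psi_i([z_k]_i)\right],$$

$$Z_i=\frac{[z_k-x^\star]_i^2}{2\kappa},\qquad r_i=\frac{([z_k-x^\star]_i+s_i)^2}{2\kappa}-Z_i.$$

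Finally let $D=\Phi_k'-(1-a)\Phi_k$, which does not depend on $i$. The first lemma is the usual one-step estimate, with the random terms kept separate.

**Lemma 3.1** *If index $i$ is drawn, then $\Phi_{k+1}\le\Phi_k'-u_i$ and $S_{k+1}-S_k\le D+r_i-u_i$. Moreover $u_i\ge0$, and*

$$-2\sqrt{Z_iu_i/\theta}\le r_i\le2\sqrt{Z_iu_i/\theta}+u_i/\theta,\tag{16}$$

$$D\le\mathbb E_i[u_i/\theta-r_i].\tag{17}$$

**Proof** Smoothness gives $f(x_{k+1})\le f(y_k)+\beta\nabla_if(y_k)s_i+\frac{\beta^2}2s_i^2$. The first two claims follow.

The function minimized in step 2 is $\beta$-strongly convex. Comparing $s_i$ with $s=0$ gives $u_i\ge\frac{\beta^2}2s_i^2$, that is, $s_i^2/(2\kappa)\le u_i/\theta$. Expanding the square in $r_i$ now proves (16). Comparing $s_i$ with $s=[x^\star-z_k]_i$ gives

$$\nabla_if(y_k)[z_k-x^\star]_i+\psi_i([z_k]_i)-\psi_i([x^\star]_i)\le u_i/\beta-\beta\kappa r_i.\tag{18}$$

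By convexity,

$$f(y_k)\le(1-a)f(x_k)+af(x^\star)+a\langle\nabla f(y_k),z_k-x^\star\rangle$$

and $\psi(w_{k+1})\le(1-a)\psi(w_k)+a\psi(z_k)$. Hence $D$ is at most $a$ times the sum over $i$ of the left side of (18). Since $ad/\beta=1/\theta$ and $ad\beta\kappa=1$, we obtain (17). ∎

For quadratic $f$, the extrapolation can raise $\Phi$ only slowly, whichever indices are drawn.

**Lemma 3.2** *Let $f$ be quadratic. Put $\nu=a(1-\beta)/\beta=\frac1{\theta d}-a$ and $\bar\Phi_k=\max_{j\le k}\Phi_j$. On every sample path,*

$$\sqrt{\Phi_k'}\le\sqrt{\Phi_k}+2\nu\sqrt{\bar\Phi_k}\qquad\text{and}\qquad\bar\Phi_k\le e^{4\nu k}\Delta.$$

**Proof** Let $H$ be the Hessian of $f$, and write $|v|_H^2=\frac12v^\top Hv$. Optimality of $x^\star$ gives

$$\tilde\psi(x):=\psi(x)-\psi(x^\star)+\langle\nabla f(x^\star),x-x^\star\rangle\ge0.$$

We can write $\Phi_k=|x_k-x^\star|_H^2+B_k$ and $\Phi_k'=|y_k-x^\star|_H^2+B_k'$, where

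$$B_k=(1-\beta)\tilde\psi(w_k)+\beta\tilde\psi(z_k),\qquad B_k'=(1-\beta)\tilde\psi(w_{k+1})+\beta\tilde\psi(z_k).$$

We use three facts:

$$w_{k+1}\in\mathrm{conv}\{w_k,x_k\},\qquad y_k=x_k+\nu(x_k-w_k),\qquad B_k'\le(1+\nu)B_k.\tag{19}$$

The first two follow from $x_k-w_k=\beta(z_k-w_k)$ and $a\le\beta$. The third follows from $B_k'\le B_k+a(1-\beta)\tilde\psi(z_k)$.

The first fact places $w_k$ in the convex hull of $x_0,\dots,x_k$, so $|w_k-x^\star|_H^2\le\bar\Phi_k$. The second then gives

$$|y_k-x^\star|_H\le(1+\nu)|x_k-x^\star|_H+\nu\sqrt{\bar\Phi_k}.$$

By the third fact and the triangle inequality in $\mathbb R^2$, we get $\sqrt{\Phi_k'}\le(1+\nu)\sqrt{\Phi_k}+\nu\sqrt{\bar\Phi_k}$. This proves the first claim. Since $\Phi_{k+1}\le\Phi_k'$, it also gives $\bar\Phi_{k+1}\le(1+2\nu)^2\bar\Phi_k$, which proves the second. ∎

We combine the two lemmas into a guarantee for one epoch. No growth condition is needed here.

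**Theorem 3.3** *Algorithm 1 has the following properties.*

*(a) $\mathbb ES_k\le S_0$ for all $k$.*

*(b) Let $1\le q<\infty$. Suppose that $\theta\ge64q^2$, or that $f$ is quadratic and $\theta\ge64q$. Then*

$$\mathbb P\left(\max_kS_k>tS_0\right)\le t^{-q}\qquad\forall t\ge1.$$

*(c) If $f$ is quadratic, then on every sample path all $x_k$ and $\hat x$ have gap at most $\exp\big(36(\sqrt{\kappa/\theta}-1)\big)\Delta$.*

**Proof** Lemma 3.1 gives $\mathbb E_iS_{k+1}-S_k\le-(1-1/\theta)\mathbb E_iu_i\le0$, which proves (a). Part (c) follows from Lemma 3.2, convexity, and $\nu K\le9(\sqrt{\kappa/\theta}-1)$.

For (b) we may assume $S_0>0$, since otherwise (a) gives $S_k=0$. Let $M=M_k=\max_{j\le k}S_j$. We claim that

$$\mathbb E_i\exp\big(q(S_{k+1}-S_k)/M\big)\le1.\tag{20}$$

Put

$$U_i=\frac{qu_i}M,\qquad R_i=\frac{qr_i}M,\qquad X_i=R_i-U_i,\qquad c=\frac q\theta,\qquad c_i=\frac{cZ_i}M.$$

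Then $1/\theta\le c\le\frac1{64}$ and $\sum_ic_i\le c$. By Lemma 3.1, it suffices to prove $\mathbb E_ie^{X_i}\le e^{-qD/M}$. From (16),

$$-2\sqrt{c_iU_i}\le R_i\le2\sqrt{c_iU_i}+cU_i,\qquad\text{so}\qquad X_i\le\frac{c_i}{1-c}\le\frac1{63}.\tag{21}$$

If $U_i\le1$, then $|X_i|\le(1+\sqrt c)^2\sqrt{U_i}$. Taylor's formula gives

$$e^{X_i}\le1+X_i+\tfrac12e^{1/63}(9/8)^4U_i\le1+R_i-U_i/6.$$

In particular, such an index satisfies

$$e^{X_i}\le1+R_i-U_i/\theta.\tag{22}$$

If $U_i>1$, then $X_i\le-(1-c-2\sqrt c)U_i\le-\frac{47}{64}$, so $e^{X_i}\le\frac12$.

Whenever (22) holds for every $i$, (17) gives $\mathbb E_ie^{X_i}\le1-qD/M\le e^{-qD/M}$, as required. It remains to treat the case in which some $U_j$ exceeds $1$.

*Case 1: $f$ is quadratic.* Lemma 3.2 gives $D\le(4\nu+4\nu^2+a)M\le5M/(\theta d)$. By (21), $e^{X_i}\le1+2c_i$ for every $i$. Since $e^{X_j}\le\frac12$,

$$\mathbb E_ie^{X_i}\le1+\frac{2c-\frac12}d\le1-\frac{5c}d\le e^{-qD/M}.$$

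*Case 2: $\theta\ge64q^2$.* Every $u_i$ is at most $\Phi_k'$, because $\Phi_{k+1}\ge0$ for every draw. By (16) and (17),

$$\Phi_k'\le M+\frac{\Phi_k'}\theta+2\sqrt{\frac{M\Phi_k'}\theta}\le M+\frac{\Phi_k'}{64}+\frac{M+\Phi_k'}8.$$

Thus $\Phi_k'\le2M$ and $U_i\le2q$. By (21),

$$1+R_i-U_i/\theta\ge1-2\sqrt{2q^2/\theta}-2q/\theta>\tfrac12.$$

So (22) also holds for the indices with $U_i>1$. This proves (20).

To finish, we use a function of the running maximum, in the manner of Azéma and Yor (1979):

$$Y_k=M_k^q\exp\big(q(S_k/M_k-1)\big).$$

We have $Y_{k+1}\le M_k^q\exp(q(S_{k+1}/M_k-1))$. This is an equality if $S_{k+1}\le M_k$, and otherwise it follows from $x\le e^{x-1}$. By (20), $Y_k$ is a nonnegative supermartingale with $Y_0=S_0^q$.

At the first time that $S_k>tS_0$, we have $Y_k=S_k^q>t^qY_0$. Ville's inequality, $\mathbb P(\max_kY_k\ge y)\le Y_0/y$, now gives (b). ∎

### 3.1 The sharp trade-off via restart

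We run $J$ epochs of Algorithm 1, each starting from the previous output. Let $\Delta_j$ be the gap after $j$ epochs. Let $G$ be the largest gap of any iterate $x_k$ or output in the whole run.

**Lemma 3.4** *Under (2), $\mathbb E\Delta_J\le4^{-J}\Delta$. Let $1\le q<\infty$, and suppose also that $\theta\ge256q^2$, or that $f$ is quadratic and $\theta\ge128q$. Then*

$$\|\Delta_J\|_{L^q}\le2^{-J}\Delta\qquad\text{and}\qquad\|G\|_{L^q}\le8\Delta.$$

**Proof** Condition on the first $j$ epochs, and let $x^\star$ be the minimizer nearest to the current point. In the next epoch, (2) and (15) give $S_0\le2\Delta_j$ and $\Delta_{j+1}\le S_K/8$. Theorem 3.3(a) yields the first claim.

Theorem 3.3(b), applied with exponent $2q$, gives

$$\mathbb E\big(\max_kS_k\big)^q\le S_0^q\left(1+\int_1^\infty qt^{q-1}t^{-2q}\,dt\right)\le2(2\Delta_j)^q.$$

Removing the conditioning, $\mathbb E\Delta_{j+1}^q\le2\cdot4^{-q}\,\mathbb E\Delta_j^q\le2^{-q}\,\mathbb E\Delta_j^q$. Summing over the epochs, $\mathbb EG^q\le2^{q+1}\sum_{j\ge0}2^{-jq}\Delta^q\le(8\Delta)^q$. ∎

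We can now state the main result.

**Theorem 3.5** *Let $d\ge2$, $\kappa\ge5$, $\epsilon\in(0,\frac12]$, $\omega\ge1$ and $q\in[1,\infty]$. Let $N^\star$ be the least number of iterations of a fixed-coefficient method that satisfies (9) on $\mathcal Q$. With $m^\star$ as in (5),*

$$\frac1{35}\cdot\frac{d\kappa\log(1/\epsilon)}{m^\star}\le N^\star\le3240\cdot\frac{d\kappa\log(1/\epsilon)}{m^\star}.$$

*Restarted Damped APCG attains the upper bound. If $q=\infty$ or $\omega\ge8$, it also satisfies $\|G\|_{L^q}\le\omega\Delta$.*

**Remarks:**

- Take $q=\infty$ and a constant $\epsilon$, as in one epoch of Two-Stage APCG. Then $N^\star=\Theta\big(d\sqrt\kappa+d\kappa/(1+\log\omega)\big)$. Even an $\omega$ polynomial in $\kappa$ saves only a factor of order $\log\kappa$.
- For constant $\omega$, we get $N^\star=\Theta\big(d\min\{\sqrt{q\kappa},\kappa\}\log\frac1\epsilon\big)$. So a version of (4) for any fixed moment is compatible with acceleration.

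**Proof** Theorem 2.3 gives $m\le35m^\star$, which is the lower bound. For the upper bound, let $\ell=\log\frac1\epsilon$ and $J=\lceil\log_2\frac1\epsilon\rceil\le3\ell$, and put

$$m_1=\min\left\{\sqrt\kappa,\ 1+\frac{\log\omega}{108\ell}\right\},\qquad m_2=\sqrt{\frac\kappa{128q}},\qquad m=\max\{m_1,m_2\}.$$

Run $J$ epochs with $\theta=\kappa/m^2\in[1,\kappa]$. This takes at most $27d\kappa\ell/m$ iterations, and $m^\star\le108m_1+12m_2\le120m$. Lemma 3.4 gives the first condition in (9).

If $m=m_1$, Theorem 3.3(c) gives $G\le e^{36J(m_1-1)}\Delta\le\omega\Delta$ on every path. Otherwise $q<\infty$ and $\theta=128q$. Then Lemma 3.4 gives $\|\Delta_J\|_{L^q}\le\Delta$ and $\|G\|_{L^q}\le8\Delta$. ∎

**Corollary 3.6** *Let $f$ be quadratic, assume (2) with $\kappa\ge1$, and let $\epsilon,\rho\in(0,\frac12]$. Restarted Damped APCG reaches gap $\epsilon\Delta$ with probability at least $1-\rho$ within the number of iterations in (6).*

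**Proof** Let $J=\lceil\log_2\frac1\epsilon\rceil$, $q=1+J^{-1}\log_2\frac1\rho$ and $\theta=128q$. Run $2J$ epochs with $\kappa$ replaced by $\max\{\kappa,\theta\}$, for which (2) still holds. Lemma 3.4 and Markov's inequality give

$$\mathbb P(\Delta_{2J}>2^{-J}\Delta)\le2^{-Jq}\le\rho.$$

The cost is at most $18Jd(\sqrt{\theta\kappa}+\theta)$, which is of order (6). ∎

We do not claim that (6) is optimal in $\rho$, since Theorem 2.3 concerns moments.

## 4. A structure-adaptive guarantee via damping

We return to the setting of Tang et al. (2017), with general convex $f$ and $\lambda>0$. Our hypothesis has the form of their effective RSC bound (their Lemma 3.3). We assume known constants $\mu_c>0$ and $\tau_c,\varepsilon_{\rm stat}\ge0$ such that, for all $x$ and all $\eta>0$,

$$F(x)-F^\star\le\eta\quad\Longrightarrow\quad\mu_c\|x-x^\star\|_2^2\le\eta+\tau_c\left(\frac\eta\lambda+\varepsilon_{\rm stat}\right)^2.\tag{23}$$

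In their application, $\mu_c$ improves as the reference vector becomes sparser.

**Theorem 4.1** *Assume (23). Let $\eta_0\ge\Delta$, $0<\delta<\eta_0$ and $0<\rho<1$. Put $J=\lceil\log_2(\eta_0/\delta)\rceil$ and $q=\log_2(2J/\rho)$. Set $\theta=64q$ if $f$ is quadratic, and $\theta=64q^2$ otherwise. For $j=0,\dots,J-1$, run one epoch of Algorithm 1 with damping $\theta$ and*

$$\kappa_j=\theta+\frac L{\mu_c}\left(1+\frac{\tau_c}{\eta_j}\Big(\frac{\eta_j}\lambda+\varepsilon_{\rm stat}\Big)^2\right),\qquad\eta_j=2^{-j}\eta_0.$$

*With probability at least $1-\rho$, every iterate $x_k$ of each epoch $j$ has gap at most $4\eta_j$, and the final output has gap at most $\delta$. The number of partial derivatives is at most*

$$9d\theta J+9d\sqrt{\frac{\theta L}{\mu_c}}\left[J+4\sqrt{\tau_c}\left(\frac{\sqrt{\eta_0}}\lambda+\frac{\varepsilon_{\rm stat}}{\sqrt\delta}\right)\right].\tag{24}$$

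**Remark.** The term containing $\sqrt{\eta_0}/\lambda$ plays the role of the first stage of Two-Stage APCG. It dominates the last term in the regime $\delta>\lambda\varepsilon_{\rm stat}$ considered by Tang et al. The factor $\omega/\rho$ of their first stage is gone, and no function values are evaluated. The price is the polylogarithmic parameter $\theta$, which also enters the cost of the linearly convergent stage.

**Proof** Suppose that epoch $j$ starts with gap at most $\eta_j$. By (15) and (23), $S_0\le2\eta_j$. By Theorem 3.3(b), $\max_kS_k\le4\eta_j$ except with conditional probability at most $2^{-q}\le\rho/J$. On this event, (15) bounds the gap of every iterate by $4\eta_j$ and the gap of the output by $\eta_{j+1}$. A union bound over the epochs proves the probability statement.

Epoch $j$ costs at most $9d\sqrt{\theta\kappa_j}$, and

$$\sqrt{\theta\kappa_j}\le\theta+\sqrt{\frac{\theta L}{\mu_c}}\left[1+\sqrt{\tau_c}\left(\frac{\sqrt{\eta_j}}\lambda+\frac{\varepsilon_{\rm stat}}{\sqrt{\eta_j}}\right)\right].$$

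We have $\sum_{j<J}\sqrt{\eta_j}\le4\sqrt{\eta_0}$. Since $\eta_{J-1}>\delta$, we also have $\sum_{j<J}\eta_j^{-1/2}\le4/\sqrt\delta$. Summing over $j$ gives (24). ∎

## 5. Appendix

### 5.1 The proof of Proposition 2.1 (the non-blowout constant of APCG)

**Proof** Put $a'=a/(1+a)$ and $\nu=a'(1-\beta)/\beta\le1/d$.

*Part (i).* Define $w_k$ by $x_k=(1-\beta)w_k+\beta z_k$. Direct substitution in (7) gives

$$w_{k+1}=w_k+a'(1+\beta)(z_k-w_k),\qquad\tilde z_k=z_k-a'(1-\beta)(z_k-w_k),$$

and $y_k=(1-\beta)w_{k+1}+\beta\tilde z_k$. Define $\Phi_k,\Phi_k',B_k,B_k'$ as in Section 3, with $\tilde z_k$ in place of $z_k$ in the primed quantities. Smoothness and the choice of $s$ give $\Phi_{k+1}\le\Phi_k'$.

We check (19). Its first two parts follow from $z_k-w_k=(x_k-w_k)/\beta$ and $a'(1+\beta)/\beta\le2/d\le1$. Both $w_{k+1}$ and $\tilde z_k$ are convex combinations of $w_k$ and $z_k$, so

$$B_k'\le B_k+a'(1-\beta)\big(\tilde\psi(z_k)-\tilde\psi(w_k)\big)\le(1+\nu)B_k.$$

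The proof of Lemma 3.2 now gives $F(x_k)-F^\star\le e^{4k/d}\Delta$. Finally, $K\le a^{-1}\log16+1\le3d\sqrt\kappa$.

*Part (ii).* Take

$$F(x)=\tfrac12([x]_1-1-\lambda)^2+\lambda|[x]_1|+\tilde F([x]_2,\dots,[x]_d),$$

where $\tilde F$ is any Lasso objective with the same $\lambda$ and unit-norm columns. Then $[x^\star]_1=1$ and $F(x)-F^\star\ge\frac12([x]_1-1)^2$. Start from $x_0=x^\star+te_1$ with $t>0$, so that $\Delta=t^2/2$.

Write $\xi_k=[x_k]_1-1$, $v_k=a'[z_k-x_k]_1$ and $\vartheta=(1-a)/(1+a)$. For small enough $t$, the first coordinate of every iterate stays positive during the epoch. Then (7) becomes

$$(\xi_{k+1},v_{k+1})=\begin{cases}(\xi_k+v_k,\ \vartheta v_k)&\text{if }i\ne1,\\(0,\ \vartheta v_k-\nu(\xi_k+v_k))&\text{if }i=1.\end{cases}$$

Select coordinate 1 exactly when $5d$ divides $k$. Over one epoch, this event has positive probability. The first step gives $\xi_1=0$ and $v_1=-\nu t$.

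Let $\Sigma_n=\sum_{j<n}\vartheta^j$. Each further block of $5d$ steps returns $\xi$ to zero and multiplies $v$ by $\vartheta^{5d}-\nu\Sigma_{5d}$. Using $\vartheta\le e^{-2a}$ and $1-e^{-x}\ge x/(1+x)$,

$$\nu\Sigma_{5d}=\frac{\sqrt\kappa-1}2\,(1-\vartheta^{5d})\ge\frac{5(\sqrt\kappa-1)}{\sqrt\kappa+10}\ge3.$$

So each block at least doubles $|v|$. For $j\ge1$ it follows that

$$|\xi_{5dj}|\ge2^{j-1}\nu\Sigma_{5d-1}\,t\ge2^{j-1}(3-\nu)\,t\ge2^jt.$$

Since $K\ge\frac{1-a}a\log16\ge\frac52d\sqrt\kappa$, we may take $j=\lfloor\sqrt\kappa/2\rfloor$. The gap at iteration $5dj$ is then at least $4^j\Delta$. ∎
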